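# A Sharp Dimension-Free Small-Gain Theorem for Networks of Linear Systems with Probabilistic Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** LoCicero, Strong, and Bridgeman define dissipativity in expectation over deterministic inputs and state that the classical network dissipativity test carries over to it unchanged. This work determines how much of that statement can be kept for linear agents with independent, bounded, i.i.d. input delays of at least one step. A system of $N$ coupled linear matrix inequalities is shown to guarantee mean-square stability of $N$ agents that are $(Q_i,S_i,R_i)$-dissipative with $Q_i\prec0$. For gain bounds, its threshold is the best possible for every interconnection matrix, provided that signal dimensions are unrestricted and the agents share a delay distribution whose generating function has a zero on the unit circle. Uniform distributions on two or more consecutive delays qualify. The threshold is strictly below the classical one whenever the network contains a cycle. For a ring, the critical loop gain solves $\kappa^2=(1-\kappa^2)^N$ and is asymptotic to $\sqrt{(\ln N)/N}$. For nonlinear agents, with discontinuous dynamics allowed, no positive threshold exists.

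*Key words:* time-delays, stochastic control, dissipativity, small-gain theorem, linear matrix inequalities

## 1 Introduction

Dissipativity allows a network to be certified one agent at a time. Each agent is summarized by a quadratic supply rate, and one linear matrix inequality (LMI) in the supply rates and the interconnection matrix then guarantees stability [10,12]. Reference [8] proposes to apply this method to agents with random input delays. Its Definition 1 requires the dissipation inequality in expectation for every deterministic input, and its Theorems 1 and 2 assert that the classical LMI still suffices.

In a feedback loop, however, an agent's input depends on that agent's past delays. The proof of Theorem 2 in Reference [8] substitutes such an input into an inequality that was assumed only for deterministic inputs. Section 1.2 shows that the conclusion can fail for a first-order system. The open-loop property is nevertheless natural, since it is what experiments with preselected inputs measure. This raises the question of what it does guarantee.

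The closest existing results use different information. Mean-square small-gain theorems [2,9,13] give exact stability tests when the linear dynamics are known. Reference [7] obtains such a test for a related random-delay model by splitting each channel into a mean filter and a zero-mean remainder, and that splitting is also used here. Stochastic $H_\infty$ theory [5,6] defines gain over inputs that may depend on past noise. The classical argument is valid for this stronger notion, but deriving it from open-loop gains loses a factor exponential in the length of a ring (Section 3.3). For deterministic systems, the scaled small-gain condition becomes necessary when time-varying agents [11] or signals of arbitrary dimension [1,3] are admitted. The latter notion of exactness is adopted here. To my knowledge, no exact network condition was previously known for open-loop gains in expectation.

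This paper provides one for linear agents with independent, bounded delays. Theorem 1 replaces the classical LMI by $N$ coupled LMIs, one for each source of randomness. Theorem 2 bounds the resulting loss of gain margin, sharply, by the number of agents and the length of the shortest cycle. Theorem 3, the main result, is the matching construction. For any interconnection and any gain above the threshold of Theorem 1, it produces an unstable network of finite impulse response (FIR) agents of sufficiently large dimension. The delay distribution can be any prescribed one whose generating function vanishes somewhere on the unit circle. Proposition 1 shows that linearity cannot simply be dropped.

### 1.1 Preliminaries

Signals are real sequences that vanish for $k<0$. The Euclidean norm is $|\cdot|$, the induced matrix norm and the $\ell_2$ norm are $\|\cdot\|$, and $\|u\|_T^2=\sum_{k=0}^T|u(k)|^2$. The spectral radius is $\operatorname{spr}$, and $\mathbf e_s$ is the $s$th standard basis vector. The symbol $\int$ without limits denotes the average over the unit circle, and $\hat u$ is the Fourier transform of $u$.

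The stable, causal, real-rational transfer matrices are denoted $RH_\infty$. For such a matrix, let
$$\|X\|_W=\Big\|\int X^*X\Big\|^{1/2}.$$
This is a norm, and $\|YX\|_W\le\|Y\|_\infty\|X\|_W$.

Except in Proposition 1 and Remark 1, agent $i\in\{1,\dots,N\}$ has zero initial state and the form
$$y_i=G_iv_i,\qquad v_i(k)=u_i(k-w_k^i),\qquad G_i\in RH_\infty^{p_i\times m_i}.\tag{1}$$
The delays $w^i_k\in\{1,\dots,w_M\}$ are independent over $i$ and $k$ and identically distributed in $k$. Their generating function is $P_i(z)=\mathbb E\,z^{-w_k^i}$. The network is
$$u=Hy+\eta,\tag{2}$$
where $H=[H_{il}]$ is a real block matrix and $\eta$ is deterministic. It is well posed because every delay is at least one. Its graph has an edge $l\to i$ when $H_{il}\ne0$. The matrix $E_j$ embeds the $j$th output block in the full output space.

A *lift* of $H$ is $H\otimes I_d$, in which agent $i$ has $m_id$ inputs and $p_id$ outputs. All inputs of one agent still share one delay. A *scaling* of $H$ replaces $H_{il}$ by $\mu_iH_{il}/\mu_l$, with $\mu_i>0$. For linear agents, this is only a change of units.

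### 1.2 A Motivating Counterexample

Let $w_k$ equal 1 or 2 with equal probability, and consider
$$y(k)=-0.85\,y(k-1)+0.5\,u(k-w_k).$$
Here $G=0.5/(1+0.85z^{-1})$ and $P=(z^{-1}+z^{-2})/2$. Equation (5) below gives, for every deterministic input,
$$\mathbb E\|y\|^2\le\Big(\|PG\|_\infty^2+\int|G|^2\Big)\|u\|^2=\Big(\frac{0.25}{1.85^2}+\frac{0.25}{1-0.85^2}\Big)\|u\|^2\le0.98\,\|u\|^2 .$$
Theorems 1 and 2 of Reference [8] therefore declare the loop $u=-y+\eta$ stable. However,
$$\int(1-|P|^2)\Big|\frac{G}{1+PG}\Big|^2=\frac1{16}\int\Big|\frac{1-z^{-1}}{1+1.1z^{-1}+0.25z^{-2}}\Big|^2=\frac1{16}\cdot\frac{2}{0.75\cdot0.15}=\frac{10}9 .$$
The denominator is stable, so Lemma 2 below applies with $Z=1$. Some $\eta\in\ell_2$ therefore produces $\mathbb E\|y\|^2=\infty$.

## 2 Stochastic Dissipativity in Networks

This section recalls the definitions of Reference [8], records two second-moment lemmas, and proves the network stability theorem. Write $s_i(y,u)=y^TQ_iy+2y^TS_iu+u^TR_iu$, and let $s_{i,T}$ be its sum over $k=0,\dots,T$.

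**Definition 1.** Agent $i$ is *$(Q_i,S_i,R_i)$-dissipative in expectation* if, for some $\beta\in\mathbb R$, $\mathbb E\,s_{i,T}(y_i,u_i)\ge\beta$ for all $T$ and all deterministic $u_i$. It has *open-loop gain at most $\gamma$* if this holds for $(-I,0,\gamma^2I)$.

For the agents (1), multiplying the input by a large constant shows that one may take $\beta=0$.

**Definition 2.** The network is *stable* if there are constants $c$ and $\beta$ such that $\mathbb E\|y\|_T^2\le c\|\eta\|_T^2+\beta$ for all $T$ and all deterministic $\eta\in\ell_2$.

An input is *adapted* if its value at time $k$ is a function of the delays of all agents up to time $k$. The inputs generated by (2) are adapted. Define the *delay noise* $\nu_i=v_i-P_iu_i$. For a deterministic sequence $a$, let
$$V_{i,k}(a)=\sum_l\mathbb P(w^i_k=l)\,a(k-l)a(k-l)^T-(P_ia)(k)\,(P_ia)(k)^T\succeq0 .$$
The next two lemmas are versions of standard second-moment calculations [2,7].

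**Lemma 1.** *For adapted inputs, the vectors $\nu_i(k)$ have mean zero, are uncorrelated for distinct pairs $(i,k)$, and satisfy*
$$\mathbb E\,\nu_i(k)\nu_i(k)^T=\mathbb E\,V_{i,k}(u_i).\tag{3}$$
*For $a\in\ell_2$ and symmetric $Z$,*
$$\sum_k\operatorname{tr}\big(ZV_{i,k}(a)\big)=\int(1-|P_i|^2)\,\hat a^*Z\hat a.\tag{4}$$
*For deterministic $u_i\in\ell_2$,*
$$\mathbb E\|y_i\|^2=\int\hat u_i^*\Big[|P_i|^2G_i^*G_i+(1-|P_i|^2)W_i\Big]\hat u_i,\qquad W_i=\int G_i^*G_i.\tag{5}$$

**Proof.** Condition on all delays before time $k$. The samples $u_i(k-l)$ with $l\ge1$, and all earlier noise values, are then fixed, while $w_k^1,\dots,w_k^N$ remain independent. Hence the $\nu_i(k)$ are conditionally independent, with mean zero and covariances $V_{i,k}(u_i)$. This proves the first assertions. Equation (4) is Parseval's identity. Finally, $y_i=P_iG_iu_i+G_i\nu_i$, so (5) follows from (3) and (4) with $Z=W_i$. ∎

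By causality, the open-loop gain is at most $\gamma$ if the bracket in (5) is at most $\gamma^2I$ on the unit circle.

**Lemma 2.** *Suppose all agents have the same nonconstant delay distribution, with generating function $P$. Let $G=\operatorname{diag}(G_i)$, assume $(I-PHG)^{-1}\in RH_\infty$, and put $\Psi=(I-PHG)^{-1}HG$. For a real symmetric $Z$ that is block diagonal over the agents, let $\mathcal T(Z)$ be the block diagonal part of*
$$\int(1-|P|^2)\,\Psi^*Z\Psi .$$
*If $\mathcal T(Z)\succeq Z$ for some such $Z$ with a positive eigenvalue, then $\mathbb E\|y\|^2=\infty$ for some $\eta\in\ell_2$.*

**Proof.** Choose $x$ with $x^TZx>0$ and set $\hat\eta=(I-PHG)x$. Then $u$ is the sum of the impulse $x$ and $\Psi\nu$.

Suppose $\mathbb E\|y\|^2<\infty$, so that $\mathbb E\|u\|^2<\infty$. By Lemma 1, $\Sigma=\sum_k\mathbb E\,\nu(k)\nu(k)^T$ is finite and block diagonal, and $\mathbb E\,\hat u\hat u^*=xx^T+\Psi\Sigma\Psi^*$. Equations (3) and (4) give
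$$\operatorname{tr}(Z\Sigma)=x^TZx\int(1-|P|^2)+\operatorname{tr}\big(\mathcal T(Z)\Sigma\big)>\operatorname{tr}(Z\Sigma),$$
a contradiction. ∎

The noises of different agents are uncorrelated, even in closed loop. Each can therefore be followed through the network with its own multipliers.

**Theorem 1.** *Let each agent (1) be $(Q_i,S_i,R_i)$-dissipative in expectation, with $Q_i\prec0$. Suppose there are scalars $\lambda_{ji}\ge\theta_i>0$ such that, for each $j=1,\dots,N$ and all vectors $(f,n)\neq0$,*
$$\sum_{i=1}^N\lambda_{ji}\,s_i(f_i,u_i)+\theta_j\,n^TQ_jn<0,\qquad\text{where } u=H(f+E_jn).\tag{6}$$
*Then the network is stable.*

For each $j$, (6) is an LMI in $(\lambda,\theta)$. Its restriction to $n=0$ is the condition of Reference [8]. It does not involve the delay distributions or the state dimensions. It is also unchanged when $H$ and the supply rates are lifted, because the lifted form is a sum of $d$ copies of the original.

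**Proof.** Fix $T$. Let $G_i[l]$ be the impulse response of $G_i$, and define the nonnegative quadratic form
$$\Omega_i(a)=-\sum_{k=0}^T\sum_{l=0}^{T-k}\operatorname{tr}\big(G_i[l]^TQ_iG_i[l]\,V_{i,k}(a)\big).$$
Put $n_i=G_i\nu_i$. By Lemma 1, every adapted input satisfies
$$\sigma_i:=-\mathbb E\sum_{k=0}^Tn_i(k)^TQ_in_i(k)=\mathbb E\,\Omega_i(u_i).$$
For a deterministic input $a$, the expected supply is therefore $s_{i,T}(P_iG_ia,a)-\Omega_i(a)$. Dissipativity gives
$$0\le\Omega_i(a)\le s_{i,T}(P_iG_ia,a)\qquad\text{for all }a.\tag{7}$$
This compares two deterministic quadratic forms, so it can be evaluated along any sample path.

Let $\bar G=\operatorname{diag}(P_iG_i)$. It is strictly causal, so $I-H\bar G$ is invertible on the horizon $[0,T]$. The closed-loop input splits as $u=u^0+\sum_{j\ge1}u^j$, where
$$u^0=(I-H\bar G)^{-1}\eta,\qquad u^j=(I-H\bar G)^{-1}HE_jn_j .$$
With $f^j=\bar Gu^j$, these signals satisfy $u^0=Hf^0+\eta$ and $u^j=H(f^j+E_jn_j)$. The signal $u^0$ is deterministic, and $u^j$ is a deterministic linear image of $\nu_j$. By Lemma 1, all cross terms vanish, so
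$$\sigma_i=\Omega_i(u_i^0)+\sum_{j\ge1}\mathbb E\,\Omega_i(u_i^j).\tag{8}$$

Choose $\varepsilon>0$ such that each form in (6) is at most $-\varepsilon(|f|^2+|n|^2)$. By (7) and $\lambda_{ji}\ge\theta_i$,
$$\sum_i\theta_i\,\mathbb E\,\Omega_i(u^j_i)\le\sum_i\lambda_{ji}\,\mathbb E\,s_{i,T}(f_i^j,u_i^j)\le\theta_j\sigma_j-\varepsilon\,\mathbb E\big(\|f^j\|_T^2+\|n_j\|_T^2\big).$$
Sum over $j\geq1$ and use (8). The terms $\theta_j\sigma_j$ cancel, leaving
$$\varepsilon\sum_{j\ge1}\mathbb E\big(\|f^j\|_T^2+\|n_j\|_T^2\big)\le\sum_i\theta_i\Omega_i(u_i^0)\le\sum_i\lambda_{1i}\,s_{i,T}(f_i^0,u_i^0)\le-\frac\varepsilon2\|f^0\|_T^2+c\|\eta\|_T^2 .$$
The last step uses (6) with $n=0$ and Young's inequality, and $c$ does not depend on $T$. Since $y=f^0+\sum_{j\ge1}(f^j+E_jn_j)$, the network is stable. ∎

## 3 Identifying the Exact Gain Margin

### 3.1 General Bounds

Let every agent have the supply rate $(-I,0,\gamma^2I)$. Unequal gains can be absorbed into $H$. The condition of Reference [8] then says that some scaling of $\gamma H$ has norm less than one. Let $\gamma_0(H)$ be the supremum of the $\gamma$ for which this holds, and let $\gamma_\star(H)$ be the supremum of those for which (6) is feasible. Both conditions are monotone in $\gamma$ and invariant under scaling. For (6), the multipliers $\lambda_{ji}$ and $\theta_i$ are simply divided by $\mu_i^2$.

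Put $x_{ji}=1/\lambda_{ji}$, $t_i=1/\theta_i$, and $X_j=\operatorname{diag}_i(x_{ji}I)$, with block sizes determined by context. Condition (6) says that $\gamma X_j^{-1/2}H\,[\,X_j^{1/2}\;\;t_j^{1/2}E_j\,]$ has norm less than one. Transposing gives the equivalent form
$$\gamma^2H\big(X_j+t_jE_jE_j^T\big)H^T\prec X_j,\qquad 0<x_{ji}\le t_i\qquad(1\le i,j\le N).\tag{9}$$

**Theorem 2.** *If the graph of $H$ has no cycle, then $\gamma_\star=\gamma_0=\infty$. Otherwise, let $g$ be the length of its shortest directed cycle, and let $a_g\in(0,1)$ solve $a^2+a^{2g}=1$. Then $\gamma_0<\infty$ and*
$$a_g\,\gamma_0(H)\le\gamma_\star(H)\le\sqrt{\frac N{N+1}}\;\gamma_0(H).\tag{10}$$
*The left inequality is an equality for the cyclic permutation matrix. The right one is an equality for the averaging matrix $\mathbf 1\mathbf 1^T/N$.*

**Proof.** The product of the block norms around a cycle is invariant under scaling, so a cycle forces $\gamma_0<\infty$.

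For the right inequality, sum (9) over $j$ and put $X=\sum_jX_j$. Since $\sum_jt_jE_jE_j^T\succeq X/N$, this gives $\gamma^2(1+1/N)HXH^T\prec X$. Hence $\gamma\sqrt{1+1/N}\le\gamma_0$.

For the left inequality, write $a=a_g$, let $\gamma<a\gamma_0$, and scale $H$ so that $\|\gamma H\|<a$. Take all $\theta_i=1$ and fix $j$. Let $\operatorname{dist}(i)\in[0,\infty]$ be the length of a shortest path from $i$ to $j$, and set
$$\lambda_i=\lambda_{ji}=\max\big\{1,\;a^{-2(g-1-\operatorname{dist}(i))}\big\},\qquad\bar\lambda_l=\max_{i:\,l\to i}\lambda_i,$$
where an empty maximum is zero. Let $y=f+E_jn$ and $u=Hy$. The blocks $u_i$ with $\lambda_i>t$ depend only on the blocks $y_l$ with $\bar\lambda_l>t$. Applying the norm bound for each $t>0$ and integrating over $t$ gives
$$\gamma^2\sum_i\lambda_i|u_i|^2\le\|\gamma H\|^2\sum_l\bar\lambda_l|y_l|^2 .$$

An edge $l\to i$ implies $\operatorname{dist}(l)\le\operatorname{dist}(i)+1$, so $a^2\bar\lambda_l\le\lambda_l$. An edge $j\to i$ implies $\operatorname{dist}(i)\ge g-1$, so $\bar\lambda_j\le1$. By Cauchy–Schwarz and the definition of $a$,
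$$a^2|f_j+n|^2\le a^2(\lambda_j^{-1}+1)\big(\lambda_j|f_j|^2+|n|^2\big)=\lambda_j|f_j|^2+|n|^2 .$$
Consequently,
$$\gamma^2\sum_i\lambda_i|u_i|^2\le\frac{\|\gamma H\|^2}{a^2}\Big(\sum_i\lambda_i|f_i|^2+|n|^2\Big),$$
which proves (6). With $g=1$, this argument applies to any graph. An acyclic $H$ has scalings of arbitrarily small norm, so the first assertion also follows.

Both example matrices have $\gamma_0=1$. For the averaging matrix, $X_j=I$ and $t_j=1$ satisfy (9) whenever $\gamma^2(N+1)/N<1$. For the cyclic permutation, following the diagonal entries of (9) once around the ring gives
$$x_{j,j+1}>\gamma^2t_j+\gamma^{2N}x_{j,j+1}.$$
Thus $\gamma<1$ and $(1-\gamma^{2N})t_{j+1}>\gamma^2t_j$. Multiplying over $j$ gives $\gamma<a_N$. ∎

### 3.2 A Matching Construction

This section shows that the loss in (10) is unavoidable. The agents must perform two operations. One converts input energy into delay noise while transmitting almost nothing in the mean. The other passes a signal through the same random delay while creating almost no noise. The following lemma provides both, the second by a repetition code.

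**Lemma 3.** *Let $P$ be a delay generating function with a zero on the unit circle, and let $\delta>0$.*

*(a) There is a real FIR row vector $\rho$, with any prescribed number of entries, such that*
$$\int\rho^*\rho=I,\qquad\|P\rho\|_\infty\le\delta .$$

*(b) Given $\rho$ and an integer $\tau\ge1$, there are an integer $b$ and real FIR filters $\phi$ (scalar), $h$ ($b\times1$), and $B$ ($b\times b$) such that $|\phi|\le1$ and $h^*h=1$ on the unit circle, and*
$$PBh=\phi h,\qquad\|PB\|_\infty\le1,\qquad\|B\|_W\le\delta,\qquad\int(1-|\phi|^{2\tau})\rho^*\rho\preceq\delta I .$$

**Proof.** (a) Let $P(e^{\pm\mathrm i\omega_0})=0$ and $\chi_n=\sum_{k=0}^{n-1}\cos(k\omega_0)z^{-k}$. As a polynomial in $z^{-1}$, $P$ is divisible by each of $1-e^{\pm\mathrm i\omega_0}z^{-1}$. Summing the two geometric series in $\chi_n$ therefore shows that $\|P\chi_n\|_\infty$ is bounded in $n$, whereas $\|\chi_n\|_W\to\infty$. For large $n$, take
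$$\rho=\frac{\chi_n}{\|\chi_n\|_W}\,[\,1,\ z^{-n},\ z^{-2n},\dots\,].$$
Its entries are orthonormal because their impulse responses have disjoint supports.

(b) By the Fejér–Riesz theorem, there is a real FIR filter $F$ with $|F|^2=\sum_{l=0}^{n-1}(1-|P|^2)^l\le n$. Then $|PF|^2=1-(1-|P|^2)^n$, which increases to one almost everywhere. By dominated convergence, $n$ can be fixed so that $\int(1-|PF|^{2\tau})\rho^*\rho\preceq\delta I$. Take $b\ge n/\delta^2$ and
$$h=b^{-1/2}[1,z^{-1},\dots,z^{-(b-1)}]^T,\qquad\tilde h=b^{-1/2}[z^{-(b-1)},\dots,z^{-1},1],$$
$$B=Fh\tilde h,\qquad\phi=z^{-(b-1)}PF .$$
Since $\tilde hh=z^{-(b-1)}$, it follows that $PBh=\phi h$. Both $h$ and $\tilde h$ have unit norm on the circle, so $\|PB\|_\infty\le1$. Finally, $\int B^*B\preceq n\int\tilde h^*\tilde h=(n/b)I$. ∎

**Theorem 3.** *Fix a delay distribution on $\{1,\dots,w_M\}$ whose generating function has a zero on the unit circle. Let $H$ be any interconnection matrix, and let $\gamma>\gamma_\star(H)$. Then there are an integer $d$ and agents (1) for the lift $H\otimes I_d$ such that*

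- *each $G_i$ is FIR and each delay has the given distribution;*
- *each agent has open-loop gain at most $\gamma$;*
- *$\mathbb E\|y\|^2=\infty$ for some $\eta\in\ell_2$.*

**Proof.** The proof has four steps. First, infeasibility of (6) yields a static pattern that creates more noise energy than it receives. This step uses the separation argument familiar from the S-procedure [4]. Realizing the pattern requires the code of Lemma 3(b), which enlarges the signal dimension, so the pattern cannot simply be fed back into itself. The second step therefore chains many copies of it and closes the chain with reset stages, which lose only a fixed factor of energy. The third step builds the agents, and the fourth applies Lemma 2.

Since $\gamma_\star<\infty$, Theorem 2 gives $\gamma_\star<\gamma_0$. Choose $\gamma_\star<\gamma_1<\gamma_2<\min\{\gamma,\gamma_0\}$, and replace $H$ by a suitable scaling of $\gamma_2H$. It may then be assumed that $\|H\|<1$ and that (6) is infeasible at the gain $\sigma=\gamma_1/\gamma_2<1$. It suffices to construct unstable networks whose open-loop gains exceed one by arbitrarily little.

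*Step 1: an amplifying stage.* Write $H_q=H\otimes I_q$. A *stage* consists of

- integers $q,\tau\ge1$;
- a real contraction $L=\operatorname{diag}(L_i)$, with $L_i:\mathbb R^{m_iq}\to\mathbb R^{p_iq}$;
- vectors $\xi_j\in\mathbb R^{p_jq}$ with $|\xi_j|\le1$.

For a stage, define $\Delta_i=I-L_i^TL_i$ and
$$u^{j,0}=0,\qquad u^{j,s}=H_q\big(Lu^{j,s-1}+E_j\xi_j\big),\qquad C_{ji}=\frac1\tau\sum_{s=1}^\tau(u_i^{j,s})^T\Delta_iu_i^{j,s}.\tag{11}$$
The entry $C_{ji}\ge0$ will be the noise energy created at agent $i$ per unit of noise energy from agent $j$. This step finds a stage with $\operatorname{spr}(C)>1$.

Consider families $(f^j,n^j)_{j=1}^N$ in lifts of arbitrary size $q$, normalized by $\sum_j(|f^j|^2+|n^j|^2)=1$. Put $u^j=H_q(f^j+E_jn^j)$, and form the $N^2+N$ numbers
$$c_{ji}=\sigma^2|u_i^j|^2-|f_i^j|^2,\qquad c_i'=\sum_jc_{ji}-|n^i|^2 .$$
Let $Y_j$ be the sum of the outer products of the $q$ components of $(f^j,n^j)$. The vector $(c,c')$ is linear in $(Y_1,\dots,Y_N)$, which ranges over all positive semidefinite tuples of total trace one. The attainable vectors therefore form a compact convex set.

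Suppose this set misses the nonnegative orthant. Strict separation gives $\pi_{ji},\theta_i\ge0$ such that $\sum\pi_{ji}c_{ji}+\sum\theta_ic_i'<0$ on the set. By compactness, the $\theta_i$ can be made positive. Restricting to $q=1$ and to families with one nonzero member shows that $\lambda_{ji}=\theta_i+\pi_{ji}$ satisfies (6) at gain $\sigma$, a contradiction.

Hence some family has all $c_{ji}\ge0$ and $c_i'\ge0$. After enlarging $q$, its members may be supported on disjoint coordinates of $\mathbb R^q$. For fixed $i$, the $u_i^j$ are then mutually orthogonal, as are the $f_i^j$, and $|f_i^j|\le|u_i^j|$. There is thus a contraction $L_i$ with $L_iu_i^j=f_i^j$ for every $j$.

If $n^j=0$, then $|f^j|\le|u^j|\le\|H\||f^j|$, so $f^j=0$ and $u^j=0$. In particular, not all $n^j$ vanish. Set $\xi_j=n^j/|n^j|$ if $n^j\neq0$, and $\xi_j=0$ otherwise. Since $\|H_qL\|<1$, the vectors $u^{j,s}$ converge as $s\to\infty$, with $|n^j|u^{j,s}\to u^j$. As $\tau\to\infty$, the matrix $C$ therefore converges to a matrix $C^\infty$ satisfying
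$$\sum_j|n^j|^2C^\infty_{ji}=\sum_j\big(|u_i^j|^2-|f_i^j|^2\big)\ge\sigma^{-2}\sum_jc_{ji}\ge\sigma^{-2}|n^i|^2 .$$
Since $C^\infty$ is nonnegative, $\operatorname{spr}(C^\infty)\ge\sigma^{-2}>1$. Fix a finite $\tau$ with $\operatorname{spr}(C)>1$.

*Step 2: a cycle of stages.* The *reset stage* has
$$L=0,\qquad\tau=1,\qquad q=\max_jp_j,\qquad\xi_j=p_j^{-1/2}\sum_{s=1}^{p_j}\mathbf e_s\otimes\mathbf e_s .$$
Its matrix is $C^{\rm res}_{ji}=\operatorname{tr}(H_{ij}^TH_{ij})/p_j$, which is positive on every edge $j\to i$.

Since $\operatorname{spr}(C)>1$, the series $\sum_k\operatorname{tr}(C^k)z^k$ has a pole inside the unit disc. Hence $(C^k)_{jj}$ is unbounded in $k$ for some $j$. By (11), an entry $C_{li}$ is positive only if the graph has a walk of positive length from $l$ to $i$. So $j$ lies on a cycle, say of length $\ell_0$, and $((C^{\rm res})^{\ell_0})_{jj}>0$. For some $\ell_1$, the $(j,j)$ entry of $(C^{\rm res})^{\ell_0}C^{\ell_1}$ then exceeds one, and so does its spectral radius.

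Take $\ell_0$ reset stages followed by $\ell_1$ amplifying stages. Index them by $r=0,\dots,\ell-1$ modulo $\ell=\ell_0+\ell_1$, and mark their data with $r$. Write the spectral radius of $C^{(0)}\cdots C^{(\ell-1)}$ as $\alpha^\ell$, with $\alpha>1$. Let $\vartheta^{(\ell-1)}$ be a nonnegative Perron eigenvector of this product. Working backwards gives nonzero nonnegative vectors with
$$C^{(r)}\vartheta^{(r)}=\alpha\,\vartheta^{(r-1)}\qquad\text{for all }r\text{ modulo }\ell.\tag{12}$$
Whenever $\vartheta_j^{(r-1)}=0$, replace $\xi_j^{(r)}$ by zero. This sets row $j$ of $C^{(r)}$ to zero and preserves (12).

These data are now fixed. Constants denoted $c$ or $c_1$ below depend only on them and on $H$, and not on the parameter $\delta\in(0,1)$.

*Step 3: the agents.* Each agent has one layer for each stage. The input space of agent $i$ in layer $r$ is
$$\mathcal U_i^r=\mathbb R^{m_iq_r}\otimes\mathbb R^{\tau_r}\otimes\mathbb R^{b_r},$$
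and its output space is the same with $p_i$ in place of $m_i$. Thus $d=\sum_rq_r\tau_rb_r$, and $\bar H=H\otimes I_d$ acts on layer $r$ as $H_{q_r}\otimes I\otimes I$.

The code lengths $b_r$ and the filters are chosen in the following order.

1. Set $b_0=1$, $\phi_0=h_0=1$, and $B_0=0$. No code is needed in this layer, because $L^{(0)}=0$.
2. For $r=1,\dots,\ell-1$, take $\rho_r$ from Lemma 3(a), with $\max_i\dim\mathcal U_i^{r-1}$ entries. Then take $(b_r,\phi_r,h_r,B_r)$ from Lemma 3(b), applied to $\rho_r$ and $\tau_r$.
3. Take $\rho_0$ from Lemma 3(a), with $\max_i\dim\mathcal U_i^{\ell-1}$ entries.

No choice depends on a later one. Let $\rho_{r,i}$ consist of the first $\dim\mathcal U_i^{r-1}$ entries of $\rho_r$. Let $J$ be the shift on $\mathbb R^{\tau_r}$ that sends $\mathbf e_s$ to $\mathbf e_{s+1}$ and $\mathbf e_{\tau_r}$ to zero. Put
$$\psi_r=\tau_r^{-1/2}\sum_{s=1}^{\tau_r}\phi_r^s\,\mathbf e_s,\qquad\bar L_i=\bigoplus_rL_i^{(r)}\otimes I\otimes I,\qquad\bar\Delta_i=I-\bar L_i^T\bar L_i=\bigoplus_r\bar\Delta_i^{(r)} .$$

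Define $G_i=A_i+M_i$. The first term acts within each layer:
$$A_i=\bigoplus_rL_i^{(r)}\otimes J\otimes B_r .$$
The second maps layer $r-1$ into layer $r$:
$$M_ix=\big(\xi_i^{(r)}\otimes\psi_r\otimes h_r\big)\;\rho_{r,i}\,\big(\bar\Delta_i^{(r-1)}\big)^{1/2}x,\qquad x\in\mathcal U_i^{r-1}.$$
Both are real and FIR. The first factor in $M_ix$ has norm at most one on the unit circle, and distinct layers are mapped into distinct layers. Lemma 3 therefore gives
$$|PA_ix|\le|\bar L_ix|,\qquad\|A_i\|_W\le\delta,\qquad\|PM_i\|_\infty\le\delta,\qquad\int M_i^*M_i\preceq\bar\Delta_i.\tag{13}$$

For a complex unit vector $x$, $|\bar L_ix|^2+|\bar\Delta_i^{1/2}x|^2=1$. By (13), the quadratic form of the bracket in (5) at $x$ is at most
$$\big(|\bar L_ix|+\delta\big)^2+\big(|\bar\Delta_i^{1/2}x|+\delta\big)^2\le(1+\sqrt2\,\delta)^2 .$$
Every agent thus has open-loop gain at most $1+\sqrt2\,\delta$.

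*Step 4: instability.* Let $A=\operatorname{diag}(A_i)$ and $M=\operatorname{diag}(M_i)$. Take $\delta$ so small that $(1+\delta)\|H\|\le(1+\|H\|)/2$. By (13), both $I-P\bar HG$ and $I-P\bar HA$ have inverses in $RH_\infty$ of norm at most $2/(1-\|H\|)$.

Let $\Psi$ be as in Lemma 2 for the lifted network, and put $\Psi_0=(I-P\bar HA)^{-1}\bar HM$. Then
$$\Psi-\Psi_0=(I-P\bar HG)^{-1}\bar H\,(A+PM\Psi_0),$$
so $\|\Psi_0\|_W\le c$ and $\|\Psi-\Psi_0\|_W\le c\delta$. Define $\mathcal T_0$ as $\mathcal T$, with $\Psi_0$ in place of $\Psi$. By Cauchy–Schwarz,
$$\|\mathcal T(Z)-\mathcal T_0(Z)\|\le c\,\delta\,\|Z\|.\tag{14}$$
The constant does not depend on the dimension $d$, which grows as $\delta\to0$.

The filter $\Psi_0$ is explicit. For $x\in\mathcal U_j^{r-1}$, put $x'=(\bar\Delta_j^{(r-1)})^{1/2}x$. Then
$$\Psi_0x=\Big(\tau_r^{-1/2}\sum_{s=1}^{\tau_r}\phi_r^s\;u^{j,s}\otimes\mathbf e_s\otimes h_r\Big)\,\rho_{r,j}x',\tag{15}$$
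where the $u^{j,s}$ belong to stage $r$. Indeed, by (11) and $PB_rh_r=\phi_rh_r$, the right side solves $U=\bar H(PAU+Mx)$. For $r=0$, the same holds because $L^{(0)}=0$.

Let $\Theta=\bigoplus_{i,r}\vartheta_i^{(r)}\bar\Delta_i^{(r)}$. Its norm does not depend on $\delta$, and it is nonzero by (11) and (12). Equations (11), (12), and (15) give, on the unit circle,
$$(\Psi_0x)^*\Theta(\Psi_0x)\ge|\phi_r|^{2\tau_r}\,\alpha\,\vartheta_j^{(r-1)}\,|\rho_{r,j}x'|^2 .$$
Moreover, by Lemma 3 and $\phi_0=1$,
$$\int(1-|P|^2)\,|\phi_r|^{2\tau_r}\,|\rho_{r,j}x'|^2\ge(1-\delta^2-\delta)|x'|^2\ge(1-2\delta)|x'|^2 .$$
Since $\Psi_0$ maps distinct layers into distinct layers, $\mathcal T_0(\Theta)$ and $\mathcal T_0(I)$ are block diagonal over layers as well as over agents. It follows that
$$\mathcal T_0(\Theta)\succeq(1-2\delta)\,\alpha\,\Theta .$$
Equation (15) also gives $\int|\Psi_0x|^2\le c|x'|^2$, and $\Psi_0x=0$ when $\vartheta_j^{(r-1)}=0$. Hence $\mathcal T_0(I)\preceq c_1\Theta$.

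Fix $\zeta\in(0,\|\Theta\|)$ with $c_1\zeta\le(\alpha-1)/2$, and set $Z=\Theta-\zeta I$. This matrix has a positive eigenvalue. For all sufficiently small $\delta$, (14) gives
$$\mathcal T(Z)\succeq\big((1-2\delta)\alpha-c_1\zeta\big)\Theta-c\,\delta I\succeq\Theta-\zeta I=Z .$$
The delay is nonconstant because $P$ has a zero on the unit circle, so Lemma 2 completes the proof. ∎

Theorems 1 and 3 identify $\gamma_\star(H)$ as the exact dimension-free margin. By Theorem 2, the test of Reference [8] fails on some lift of every interconnection that contains a cycle.

The hypothesis on $P$ holds for every uniform distribution on two or more consecutive delays, including Distribution 3 of Reference [8]. For these distributions, knowing the delay law does not improve the margin. Some hypothesis on the law is needed, since the classical test is valid for constant delays.

**Remark 1.** The converse extends to other supply rates if agents may have an additional undelayed static feedthrough. Suppose $Q_i\prec0$ and $\hat R_i=R_i-S_i^TQ_i^{-1}S_i\succ0$. Put $D_i=-Q_i^{-1}S_i$, assemble these blocks into block diagonal matrices, and suppose $I-HD$ is invertible. Since
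$$s_i(y,u)=|\hat R_i^{1/2}u|^2-|(-Q_i)^{1/2}(y-D_iu)|^2,$$
a change of variables turns (6) into the unit-gain condition for
$$\tilde H=\hat R^{1/2}(I-HD)^{-1}H(-Q)^{-1/2}.$$
If (6) is infeasible, Theorem 3 applies to $\tilde H$ with any $\gamma>1$. It yields an unstable lifted network of agents $y_i=(D_i\otimes I_d)u_i+G_iv_i$ that satisfy the lifted supply rates with $\hat R_i$ enlarged by the factor $\gamma^2$.

### 3.3 Comparison with Existing Results

**Corollary 1.** *Consider a ring $u_{i+1}=y_i+\eta_{i+1}$ of $N$ agents (1) with open-loop gains at most $\gamma_i>0$. Let $\kappa_N\in(0,1)$ solve*
$$\kappa^2=(1-\kappa^2)^N .$$
*If $\prod_i\gamma_i<\kappa_N$, the ring is stable. If $\prod_i\gamma_i>\kappa_N$, then for every delay distribution covered by Theorem 3, some such ring of FIR agents of sufficiently large dimension is unstable. Moreover,*
$$\kappa_1=\frac1{\sqrt2},\qquad\kappa_2=\frac{\sqrt5-1}2,\qquad\kappa_N\sim\sqrt{\frac{\ln N}N}.$$

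**Proof.** Padding with zeros makes the signal dimensions equal, and a change of units makes the gain bounds equal. Theorems 1–3 then give the threshold $a_N^N$. Its square is $1-a_N^2$, so it equals $\kappa_N$.

For $x=\kappa_N^2$, the equation $x=(1-x)^N$ implies $x\to0$ and $Nx\sim\ln(1/x)$. Taking logarithms gives $\ln(1/x)\sim\ln N$, so $x\sim(\ln N)/N$. ∎

The loop-gain threshold of one asserted by Reference [8] is thus too large by an unbounded factor.

The natural repair is to pass to gains over adapted inputs, as in References [5,6]. By (7), an agent with open-loop gain $\gamma_i$ satisfies, for every adapted input,
$$\mathbb E\|y_i\|_T^2\le2\,\mathbb E\big(\|P_iG_iu_i\|_T^2+\Omega_i(u_i)\big)\le2\gamma_i^2\,\mathbb E\|u_i\|_T^2 .$$
The factor 2 cannot be lowered, since the classical small-gain argument would then contradict Corollary 1 for $N=1$. Converting the agents one at a time therefore certifies only $\prod_i\gamma_i<2^{-N/2}$, which Theorem 1 improves exponentially. This comparison assumes that only open-loop gains are known. Direct knowledge of the adapted gains, or of the full dynamics, can certify more for particular agents.

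Reference [8] also admits nonlinear input-affine agents, with no continuity assumption. For that class, no margin remains.

**Proposition 1.** *Let $w_k$ be uniform on $\{1,2\}$. There is a single-input, single-output system*
$$x(k+1)=f(x(k))+B\,u(k-w_k),\qquad y(k)=h(x(k)),$$
*with discontinuous $f$ and $h$, and an initial state, with the following properties. Every deterministic input gives $\mathbb E\|y\|^2\le12$, so the open-loop gain is zero. For every $K>0$, the feedback $u=Ky$ gives $\|y\|^2=\infty$ on every sample path.*

**Proof.** Put $v(k)=u(k-w_k)$. Divide time into blocks of length seven, with local times $0,\dots,6$. The system starts active. In an active block, it outputs
$$1,\ 1,\ -1,\ -1,\ \operatorname{sgn}v(3),\ \operatorname{sgn}v(3),\ 0 .$$
It stays active for the next block if $v(2)>0$, $v(4)<0$, and $v(3)v(6)>0$. Otherwise it outputs zero forever. A state consisting of a clock, an activity flag, and the last five values of $v$ realizes this rule in the stated form.

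Under $u=Ky$, one has $v(2)=K$, $v(4)=-K$, and $v(6)=v(3)=\pm K$. The system therefore remains active forever.

Now let $u$ be deterministic. If $u(0)$ or $u(1)$ is nonpositive, the first test fails with probability at least $1/2$. If $u(2)$ or $u(3)$ is nonnegative, the same holds for the second test. Otherwise $v(3)\in\{u(1),u(2)\}$ has a uniformly random sign that is independent of $v(6)$, and the third test fails with probability at least $1/2$. Different blocks use independent delays, so the expected number of active blocks is at most two. Each contributes energy at most six. ∎

## 4 Numerical Examples

Table 1 evaluates the thresholds for rings. The required reduction of each agent's gain vanishes as the ring grows, but the reduction of the loop gain does not.

| $N$ | Classical loop gain [8] | Exact loop gain $\kappa_N$ | Exact gain per agent $a_N$ | Loop gain by conversion, $2^{-N/2}$ |
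|---|---|---|---|---|
| 1 | 1 | 0.707 | 0.707 | 0.707 |
| 2 | 1 | 0.618 | 0.786 | 0.500 |
| 3 | 1 | 0.564 | 0.826 | 0.354 |
| 5 | 1 | 0.495 | 0.869 | 0.177 |
| 10 | 1 | 0.406 | 0.914 | 0.031 |
| 100 | 1 | 0.183 | 0.983 | $8.9\times10^{-16}$ |

*Table 1. Dimension-free thresholds for a ring of $N$ linear agents with random input delays.*

Theorem 1 also changes which conic description of a plant is most useful. Consider one agent with supply rate $r^2u^2-(y-c\,u)^2$, where $0\le c<r$, under the feedback $u=-Ky+\eta$ with $K>0$. The classical test allows $K<1/(r-c)$. By the change of variables in Remark 1, condition (6) allows
$$K<\frac1{\sqrt2\,r-c}.$$

Take the sectors reported in Reference [8] for its Distribution 4 as given. The wide sector $[-0.9,\ 2\times10^4]$, used there to select $K=1.1$, passes (6) only for $K$ below about $2.4\times10^{-4}$. The minimum-radius sector, with $c=0.9$ and $r=3.4$, passes for $K$ up to about $0.25$. The ranking of the two descriptions is therefore reversed. These figures concern the certificate, and do not assert that the particular loop simulated in Reference [8] is unstable.

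## 5 Conclusion

Dissipativity in expectation over deterministic inputs supports a network stability theorem for linear agents with independent, bounded input delays, but with a different condition from the classical one. Theorem 1 gave that condition as $N$ coupled LMIs, and Theorem 2 bounded its gain margin sharply. Theorem 3 showed that no dimension-free condition on open-loop gains has a larger margin, for any interconnection, when the common delay generating function vanishes somewhere on the unit circle. Proposition 1 ruled out any margin for general nonlinear agents. The exact margins for a fixed signal dimension, and for delay distributions without such a zero, are not determined here.

## References

[1] J. A. Ball, G. J. Groenewald, and S. ter Horst. Bounded real lemma and structured singular value versus diagonal scaling: the free noncommutative setting. arXiv:1408.0519, 2014.

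[2] B. Bamieh and M. Filo. An input-output approach to structured stochastic uncertainty. arXiv:1806.07473, 2018.

[3] H. Bercovici, C. Foias, and A. Tannenbaum. Structured interpolation theory. *Operator Theory: Advances and Applications*, 47, 1990.

[4] S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[5] V. Dragan, A. Halanay, and A. Stoica. A small gain theorem for linear stochastic systems. *Systems & Control Letters*, 30, 1997.

[6] D. Hinrichsen and A. J. Pritchard. Stochastic $H^\infty$. *SIAM Journal on Control and Optimization*, 36, 1998.

[7] J. Li, J. Lu, and W. Su. Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback. arXiv:2402.04074, 2024.

[8] E. J. LoCicero, A. K. Strong, and L. J. Bridgeman. Stochastic dissipativity for systems with probabilistic input delays. arXiv:2401.02569, 2024.

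[9] J. Lu and R. E. Skelton. Mean-square small gain theorem for stochastic control: discrete-time case. *IEEE Transactions on Automatic Control*, 47, 2002.

[10] P. J. Moylan and D. J. Hill. Stability criteria for large-scale systems. *IEEE Transactions on Automatic Control*, 23, 1978.

[11] J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Transactions on Automatic Control*, 39, 1994.

[12] M. Vidyasagar. *Input-Output Analysis of Large-Scale Interconnected Systems*. Springer, 1981.

[13] J. C. Willems and G. L. Blankenship. Frequency domain stability criteria for stochastic systems. *IEEE Transactions on Automatic Control*, 16, 1971.
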